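# On the Necessity of Low Adversarial Sensitivity for Robustness Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained representations are often frozen and reused through linear heads. Nern et al. showed that such heads are adversarially robust when attacks move the representation little. We show that this sufficient condition is also necessary, in two senses. (i) Every bounded representation can be smoothed, without labels, so that the sensitivity score certifies all of its robust linear heads at once. The certified radius is smaller, and we determine the optimal loss up to a constant for every $\ell_p$ norm. (ii) For every norm on $\mathbb R^d$, one representation can serve all well-separated tasks with polynomially bounded weights if and only if a low-sensitivity representation exists, up to a factor $O(\log^2 d)$ in the attack radius. Beyond that radius, superpolynomial weights are needed at any width and after any pretraining. In particular, at a small constant radius, such a universal representation exists for $\ell_p$ attacks exactly when $p\le 2$.

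## 1 Introduction

A large pretrained encoder $g$ is commonly deployed by freezing it and fitting a linear head, $f(x)=Wg(x)$. Since adversarial training is expensive, one would like to pay for it once and let every later head inherit the robustness [2, 3].

Nern et al. [1] gave a condition under which this happens. Their *adversarial sensitivity (AS) score* measures how far an attack can move $g(x)$, and it needs no labels. They bounded the gap between adversarial and clean loss by the score times the size of $W$. They also showed that a prediction is robust if its normalized margin exceeds the sensitivity.

Their stated aim was to find out what robust transfer requires of a representation, and a sufficient condition leaves this open. In one of their experiments, the criterion holds for 13.4% of the test images while the robust accuracy is 42.2%. Does the score miss another mechanism of robustness? Could such a mechanism let one encoder serve every task, even against attacks for which no encoder has low sensitivity?

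The literal converse is false, because appending a rapidly oscillating feature raises the score and harms no head. Moreover, different heads may ignore different parts of a representation, and these parts may vary with the input. A converse must therefore remove sensitivity for all heads at once, without knowing the tasks. Our contributions are as follows:

- Theorem 1 does this for every bounded representation and every metric. Theorem 2 shows that the resulting bounds are optimal for all $\ell_p$ norms.
- Theorems 3 and 4 characterize, for every norm, the radii at which a single representation supports robust linear probing with polynomial weights. The threshold is the one set by the AS score, up to a factor $O(\log^2 d)$.
- Sec. 5 computes the threshold. It is of order $\min\{1,d^{1/p-1/2}\}$ for $\ell_p$. For a general norm it is the inverse of the norm's $\ell_1$-distortion, up to logarithmic factors.

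## 2 Related Work

**Transfer Learning:** Any fixed feature map has small margin on some concepts of a sufficiently rich class [4, 5]. Hiding a parity among many coordinates is a standard way to prove this [6], and we use that device. Those bounds concern entire concepts. Our tasks have only $n$ points, and a fixed kernel fits them with inverse-polynomial margin when there is no attack. The difficulty comes from robustness alone.

**Robustness:** Image classes are empirically well separated [7], and a task-specific network of polynomial size can fit separated data robustly [8]. Allen-Zhu and Li [9] prove that a particular tangent kernel is not robust in a sparse coding model. Randomized smoothing [10] certifies $\ell_p$ radii of order $\min\{1,d^{1/p-1/2}\}$, and Yang et al. [11] show that no fixed noise distribution does better with the usual certificate. We find the same barrier for the true robustness of linear heads on any frozen representation, with no certificate involved.

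**Transfer Learning & Robustness:** Later work trains encoders for low sensitivity [3], certifies sensitivity through Gaussian smoothing [12], and uses the margin criterion for speech models [13]. All of it relies on the sufficient direction, and we know of no earlier converse. For a single real-valued predictor, inf-convolution gives a Lipschitz replacement inside the interval of adversarial predictions; see, e.g., [14]. Theorem 1 treats all linear heads simultaneously, with no dependence on the width.

**Metric Geometry:** Andoni, Krauthgamer and Razenshteyn [15] showed that sketching a norm is equivalent to embedding it. Definition 2 is a version of their threshold maps, and we follow them in using duality with Poincaré inequalities. Our use of reversible Markov chains comes from Ball [16] and Naor, Peres, Schramm and Sheffield [17]. Their extension theorems, and that of Minty [18], have the same exponents as Theorem 1. They do not keep values in *local* convex hulls, which is what preserves the heads. Cheng, Wang and Zhang [19] use least-norm points of local convex hulls to regularize sphere-valued maps.

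## 3 Converse to the Robustness Bound

Inputs lie in a metric space $(\mathcal X,\rho)$, and an attack may replace $x$ by any point of the closed ball $B(x,\epsilon)$. A *representation* is a Borel map $g$ from $\mathcal X$ into the unit ball of a separable real Hilbert space $H$. Its width may be infinite, and it need not be continuous. We use the uniform score

$$\mathrm{AS}(g,\epsilon)=\sup_{\rho(x,x')\le\epsilon}\|g(x)-g(x')\|,$$

which bounds the averaged score of [1] on every dataset.

**Definition 1.** Let $F_\epsilon(x)$ be the closed convex hull of $g(B(x,\epsilon))$. An *$\epsilon$-smoothing* of $g$ is a map $G$ with $G(x)\in F_\epsilon(x)$ for all $x$.

A normed space has *martingale type $q\in[1,2]$ with constant $S$* if all its finite martingales satisfy

$$\mathbb E\|M_N-M_0\|^q\le S^q\sum_j\mathbb E\|M_j-M_{j-1}\|^q .$$

**Theorem 1.** *Let $g$ be any representation and $\epsilon>0$.*

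*(a) The map*

$$G(x)=\operatorname*{argmax}_{w\in H}\ \inf_{z\in B(x,\epsilon)}\Big[\langle w,g(z)\rangle+\frac{2\rho(x,z)}{\epsilon}\Big]-\frac{\|w\|^2}{2}\tag{1}$$

*is an $\epsilon$-smoothing, and $\|G(x)-G(x')\|\le2\sqrt{\rho(x,x')/\epsilon}$ for all $x,x'$.*

*(b) If $\mathcal X$ is a subset of a normed space of martingale type $q$ with constant $S$, then some $\epsilon$-smoothing satisfies $\|G(x)-G(x')\|\le4\,(8S\|x-x'\|/\epsilon)^{q/2}$ for all $x,x'$.*

The proof is in Appx. A.1.

**Proof sketch:** Part (a) is the stability of a strongly concave maximization. For (b), minimax duality reduces the claim to smoothing $g$ along one reversible Markov chain. We run through the chain backwards with an anchor point, and move the anchor only when the chain is farther than $\epsilon$ from it. The expected feature of the anchor is a smoothing. Its roughness is controlled by how often the anchor moves.

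**Intuition:** A smoothing averages $g$ over inputs that a robust head must already classify correctly, so the head stays correct. Gaussian noise of Euclidean length about $\epsilon$ gives a Lipschitz constant of order $\sqrt d/\epsilon$. Adapting the average to $g$ reduces this to $O(1/\epsilon)$.

For $1\le p\le2$, the space $\ell_p^d$ has martingale type $p$ with $S^p=2$, by [20] applied to each coordinate. It also has type 2 with $S=d^{1/p-1/2}$, by comparison with $\ell_2^d$. For $2\le p<\infty$ it has type 2 with $S=\sqrt{p-1}$ [17, Thm. 4.2], and for $p\ge2+\ln d$ its norm is within a factor $e$ of the $\ell_{2+\ln d}$ norm. Hence for every $t\in(0,1]$ some smoothing has $\mathrm{AS}(G,t\epsilon)\le C\,\omega_{p,d}(t)$, where $C$ is absolute and

$$\omega_{p,d}(t)=\begin{cases}\min\{t^{p/2},\ t\,d^{1/p-1/2}\},&1\le p\le2,\\[2pt] \min\{t^{1/2},\ t\sqrt{\min(p,2+\ln d)}\},&2<p\le\infty.\end{cases}$$

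Both results of [1] now have converses. For a head with distinct rows $W_j$, let

$$m_W(h,y)=\min_{j\ne y}\frac{\langle W_y-W_j,h\rangle}{\|W_y-W_j\|}$$

be the normalized margin at the feature vector $h$. Write $\mathcal L$ and $\mathcal L^\epsilon_{\rm adv}$ for the clean and adversarial softmax cross-entropy on a dataset.

**Corollary 1.** *Let $G$ be an $\epsilon$-smoothing of $g$ with $\mathrm{AS}(G,t\epsilon)\le\sigma$. For every head $W$ and every dataset:*

*(a) If $m_W(g(x'),y)\ge\gamma>\sigma$ for all $x'\in B(x,\epsilon)$, then $\mathrm{AS}(G,t\epsilon)<m_W(G(x),y)$. Thus [1, Thm. 2] certifies the label $y$ for $WG$ at $x$ with radius $t\epsilon$.*

*(b) With $\Lambda=\max_j\|W_j\|$,*

$$\mathcal L^{t\epsilon}_{\rm adv}(WG)\le\mathcal L(WG)+2\Lambda\,\mathrm{AS}(G,t\epsilon)\le\mathcal L^\epsilon_{\rm adv}(Wg)+2\Lambda\sigma .$$

*Proof.* As functions of $h$, the margin is concave, the loss is convex, and both are continuous. Their bounds on $g(B(x,\epsilon))$ therefore extend to $F_\epsilon(x)$. The first inequality in (b) is [1, Lemma 1]. ∎

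So robustness at radius $\epsilon$ with margin $\gamma\le1$ becomes a certificate at the following radii, up to absolute constants.

| Threat model | Certified radius |
|---|---|
| any metric | $\gamma^2\epsilon$ |
| $\ell_p$, $1\le p\le2$ | $\gamma^{2/p}\epsilon$ |
| $\ell_p$, $2<p\le\infty$ | $\max\{\gamma^2,\ \gamma/\sqrt{\min(p,2+\ln d)}\}\,\epsilon$ |

### 3.1 Optimality

A *task* is a finite set $T$ of pairs $(x_i,y_i)\in\mathcal X\times\{\pm1\}$ in which both labels occur. Its margin on $g$ at radius $\epsilon$ is

$$\gamma(g,T,\epsilon)=\sup_{\|w\|\le1,\ b\in\mathbb R}\ \ \inf_{i,\ x\in B(x_i,\epsilon)}y_i\big(\langle w,g(x)\rangle+b\big).$$

When positive, its inverse is the weight norm needed to keep all attacked logits correct and of size at least one.

**Theorem 2.** *There is an absolute $c>0$ such that the following hold for all $p\in[1,\infty]$, $\epsilon>0$ and $t\in(0,1]$.*

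*(a) For every $d$, there is a representation on $\ell_p^d$ all of whose $\epsilon$-smoothings have $\mathrm{AS}(G,t\epsilon)\ge c\,\omega_{p,d}(t)$.*

*(b) For every $\gamma\in(0,1/3]$ and all large $d$, there are a representation $g$ on $\ell_p^d$ and finitely many tasks with $\gamma(g,T,\epsilon)\ge\gamma$ that have this property: every map $G$ into a Hilbert space with $\gamma(G,T,0)\ge\beta>0$ on all of them satisfies*

$$\mathrm{AS}(G,t\epsilon)\ge c\,\frac{\beta}{\gamma}\,\omega_{p,d}(t).$$

The proof is in Appx. A.2. By part (b), in high dimension the $\ell_p$ radii in the table cannot be improved by more than a constant factor, even if the encoder and all heads are retrained.

## 4 Universal Transfer Criterion

Sec. 3 started from a given representation. We now ask when a good one exists. Call a task *separated* if points with opposite labels are at distance at least 1. The nearest-neighbor rule solves every such task at every radius $\epsilon<1/2$. The best margin that one frozen representation can guarantee is

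$$\Gamma(n,\epsilon)=\sup_g\ \inf_{T\text{ separated},\ |T|\le n}\gamma(g,T,\epsilon).$$

We compare it with a quantity that involves neither labels nor heads.

**Definition 2.** A representation $\phi$ is *insensitive at radius $\epsilon$* if, for some $s>0$,

$$\mathrm{AS}(\phi,\epsilon)\le s\qquad\text{and}\qquad\|\phi(x)-\phi(x')\|\ge3s\ \text{ whenever }\rho(x,x')\ge1 .$$

The *sensitivity radius* $\epsilon^*$ of $\mathcal X$ is the supremum of the radii at which such a representation exists.

**Theorem 3.** *In every metric space:*

*(a) if $\epsilon<\epsilon^*$, then $\Gamma(n,\epsilon)\ge(2n)^{-4/3}$ for all $n\ge2$;*

*(b) $\Gamma(2,\epsilon)\le3\sqrt{\epsilon^*/\epsilon}$ for all $\epsilon>0$.*

Part (b) still allows margins that are polynomially small in the dimension. Our main result excludes them for every norm, by showing that the exponent grows with the number of examples.

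**Theorem 4.** *Equip $\mathbb R^d$ with any norm, let $\epsilon\in(0,1]$ and $k\ge1$, and put*

$$\alpha=\big(120\,k^2\epsilon^*/\epsilon\big)^{k/2}.$$

*There are a random separated task $T$ with $2^k$ points and balanced labels, and an independent random perturbation $\delta$ with $\|\delta\|\le\epsilon$, such that every representation $g$ satisfies*

$$\mathbb E_T\Big\|2^{-k}\sum_iy_i\,\mathbb E_\delta\,g(x_i+\delta)\Big\|\le\alpha .\tag{2}$$

*Consequently $\Gamma(2^k,\epsilon)\le\alpha$. Moreover, the least adversarial logistic loss on $T$ among heads with $\|w\|\le\Lambda$ is at least $\ln2-\Lambda\alpha/2$ in expectation.*

The proofs are in Appx. A.3 and A.4.

**Proof sketch:** Above $\epsilon^*$, duality gives a random long vector and a random short vector that are coupled in frequency: any Fourier mode that detects the long one also detects the short one. We take $k$ independent long vectors and label the cube they span by parity. The same inequality shows that this cube is separated. A mode that correlates with the parity must detect all $k$ edges, so it is strongly damped by a sum of short vectors. That sum is the attack.

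**Intuition:** Neither the task nor the attack depends on $g$. Under the attack, the two classes have almost the same mean feature in every representation. A head then needs weights of order $1/\alpha$ to improve noticeably on the loss of a constant predictor.

**Corollary 2.** *Fix a norm on $\mathbb R^d$, $d\ge2$, and $A\ge4/3$. Let $\epsilon_A$ be the supremum of the $\epsilon\le1$ for which $\Gamma(n,\epsilon)\ge(nd)^{-A}$ for all $n\ge2$. Then*

$$\epsilon^*\le\epsilon_A\le120\cdot16^A\,\lceil\log_2d\rceil^2\,\epsilon^* .$$

*Proof.* The first inequality is Theorem 3(a). For the second, take $k=\lceil\log_2d\rceil$ and $n=2^k\ge d$. Theorem 4 gives $4^{-Ak}\le(120k^2\epsilon^*/\epsilon)^{k/2}$ for every admissible $\epsilon$. ∎

## 5 Common Threat Models

Let $c_1$ denote the least distortion of a linear embedding of a given norm into $\ell_1$.

**Proposition 1.** *For $\ell_p^d$,*

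$$\tfrac1{15}\min\{1,d^{1/p-1/2}\}\le\epsilon^*\le2\min\{1,d^{1/p-1/2}\}.$$

*For every norm on $\mathbb R^d$ with $d\ge2$, we have $1/(15c_1)\le\epsilon^*\le O(\log d)/c_1$.*

These estimates come from known embedding theory [15, 21], and Appx. A.5 gives the details.

Fix $\epsilon<1/15$. For $p\le2$, weights of size $O(n^{4/3})$ suffice in every dimension. For each fixed $p>2$, tasks with at most $d$ points require weights of size $\exp(\Omega(\log^2d))$. The nuclear norm on $m\times m$ matrices has $c_1=\Theta(\sqrt m)$ (see [15]), so its threshold is $m^{-1/2}$ up to logarithmic factors.

The tasks of Theorem 4 lie in a ball of radius $O(dk^2)$. For $\ell_\infty$, the obstruction already appears in the pixel cube, and we can identify the exact power of $d$.

**Proposition 2.** *Let $\mathcal X$ be $[0,1]^d$ or $\mathbb R^d$ with the $\ell_\infty$ norm. Let $L$ and $k\le d$ be positive integers, and $n=2^k$. Then*

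$$\Gamma(n,1/L)\le(kL^3/d)^{k/2}.$$

*If $L>3n$, then also $\Gamma(n,1/L)\ge\frac13(3n)^{-k}(1+dL^2)^{-k/2}$.*

The proof is in Appx. A.6. For fixed $n$ and $L>3n$, the optimal margin is therefore $\Theta(d^{-\frac12\log_2n})$. Since $\epsilon^*=\Theta(d^{-1/2})$ here, the exponent $k/2$ in Theorem 4 cannot be improved by more than a factor of two for general norms.

## 6 Discussion

**Significance:** A robust linear head may rest on a sensitive representation, but the sensitivity can always be removed without knowing the head. When a norm admits no insensitive representation near the attack radius, more pretraining data or width cannot compensate. In that regime, fine-tuning can help by a superpolynomial factor: a task-specific representation that outputs the nearest example's label has margin 1.

**Relation between the results:** Theorem 1 concerns one encoder and whichever tasks it already solves, under any metric. Theorem 4 concerns all encoders and all separated tasks, and it uses the translation structure of a norm.

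**Scope:** Theorem 4 bounds the weight norm, which is the quantity in the loss bound of [1]. It does not bound the width when weights are unrestricted, and it does not exclude transfer to a restricted family of natural tasks. Theorem 2 concerns the uniform score. Evaluating (1) requires solving attacks on linear heads, and Theorem 1(b) is an existence statement, so we make no claim of computational efficiency. We do not know the best power of $\log d$ in Corollary 2.

## 7 Conclusion

We proved two converses to the sensitivity bounds of Nern et al. After a label-free smoothing, the AS score certifies every head that is robust with a margin, with an optimal loss of radius for $\ell_p$ attacks. For every norm, the score also determines, up to logarithmic factors, the radius at which universal robust linear probing with polynomial weights becomes impossible.

## A Proofs and Auxiliary Results

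We begin with four lemmas. The first combines the martingale decomposition of [17] with the standard jump-counting argument [22].

**Lemma 1.** *Let $X_0,\dots,X_{2N}$ be a stationary reversible Markov chain on a finite subset of a space of martingale type $q$ with constant $S$. Let $R$ be the largest integer for which there are indices $j_0<\dots<j_R$ with $\|X_{2j_i}-X_{2j_{i-1}}\|>\epsilon$ for all $i$. Then*

$$\mathbb ER\le2N(8S/\epsilon)^q\,\mathbb E\|X_1-X_0\|^q .$$

*Proof.* First consider a martingale $M_0,\dots,M_N$. Put $\tau_0=0$, and let $\tau_{i+1}$ be the first time $j>\tau_i$ with $\|M_j-M_{\tau_i}\|>\epsilon/4$, or $\infty$ if there is none. Apply the type inequality to the martingale differences $\mathbf 1\{\tau_i<j\le\tau_{i+1}\}(M_j-M_{j-1})$ and sum over $i$. This gives

$$\mathbb E\,\#\{i\ge1:\tau_i\le N\}\le(4S/\epsilon)^q\sum_j\mathbb E\|M_j-M_{j-1}\|^q .\tag{3}$$

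If $\|M_j-M_{j'}\|>\epsilon/2$ with $j'<j$, then $(j',j]$ contains some $\tau_i$. Otherwise both values would be within $\epsilon/4$ of the same point. So (3) also bounds the expected maximal number of disjoint intervals with increment above $\epsilon/2$.

Now let $m(x)=\mathbb E[X_1\mid X_0=x]$, and put

$$a_j=X_{2j}-m(X_{2j-1}),\qquad b_j=X_{2j-2}-m(X_{2j-1}).$$

Then $X_{2j}-X_{2j-2}=a_j-b_j$. The sequence $a_1,\dots,a_N$ consists of martingale differences, and by reversibility so does $b_N,\dots,b_1$. By Jensen's inequality and the triangle inequality, each term has $q$-th moment at most $2^q\,\mathbb E\|X_1-X_0\|^q$. On each of the $R$ intervals, one of the two martingales has an increment above $\epsilon/2$. Apply (3) to both. ∎

**Lemma 2.** *Fix a norm on $\mathbb R^d$ and $\eta>\epsilon^*$. There are random vectors $u,v$ with $\|u\|\le\eta$ and $\|v\|=1$ such that*

$$\mathbb E\,(1-\cos\langle\xi,v\rangle)\le36\,\mathbb E\,(1-\cos\langle\xi,u\rangle)\qquad\text{for all }\xi\in\mathbb R^d.\tag{4}$$

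*Proof.* Let $K_0=B(0,\eta)$ and let $K_1$ be the unit sphere. Consider the convex cone of finite sums $\psi(x)=\sum_la_l(1-\cos\langle\xi_l,x\rangle)$ with $a_l\ge0$.

Suppose that some such $\psi$ is below 1 on $K_0$ and above 36 on $K_1$. Put $\bar\psi(x)=\int_0^1\psi(rx)\,dr$, so that $\bar\psi<1$ on $K_0$. For $r\in[0,1]$,

$$1-\cos r\theta\le\min\{2,\theta^2/2\}\le4\Big(1-\frac{\sin\theta}{\theta}\Big).$$

Hence $\bar\psi(x)\ge\psi(x/\|x\|)/4>9$ whenever $\|x\|\ge1$. With $a=\sum_la_l$, the map

$$\phi(x)=\big(\sqrt{a_l/a}\;e^{ir\langle\xi_l,x\rangle}\big)_{l,\ r\in[0,1]}$$

is continuous, takes unit values in an $L^2$ space, and satisfies $\|\phi(x)-\phi(x')\|^2=2\bar\psi(x-x')/a$. It is therefore insensitive at radius $\eta$, contradicting $\eta>\epsilon^*$.

So in $C(K_0)\times C(K_1)$ the cone misses the open convex set $U=\{(f_0,f_1):f_0<1,\ f_1>36\}$. By the Hahn–Banach and Riesz theorems, some functional $\int f_1\,d\nu-\int f_0\,d\mu$ is positive on $U$ and nonpositive on the cone.

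The set $U$ is closed under increasing $f_1$ and decreasing $f_0$, so both measures are nonnegative. Its closure contains $(1,36)$, so $\mu(K_0)\le36\,\nu(K_1)$. In particular $\nu\ne0$, and we scale it to have mass 1. Draw $v$ from $\nu$, and draw $u$ from $\mu/36$ with the missing mass placed at $0$. ∎

**Lemma 3.** *Let $v$ be as in Lemma 2, and let $E$ be a subspace of dimension $j<k$. Then*

$$\mathbb P\big(\operatorname{dist}(v,E)<1/(2k)\big)\le100\,j\eta .$$

*Proof.* The case $j=0$ is trivial. Otherwise, Auerbach's lemma and the Hahn–Banach theorem give norm-one functionals $\lambda_1,\dots,\lambda_j$ on $\mathbb R^d$ with $\|z\|\le\sum_i|\lambda_i(z)|$ for all $z\in E$. If $\operatorname{dist}(v,E)<1/(2k)$, then

$$\sum_i|\lambda_i(v)|\ge1-\frac{j+1}{2k}\ge\frac12 .$$

Let $\xi=\sum_iC_i\lambda_i$ with independent standard Cauchy variables $C_i$. Then $\mathbb E_\xi\cos\langle\xi,x\rangle=\exp(-\sum_i|\lambda_i(x)|)$. Averaging (4) over $\xi$ bounds the probability in question by $36j\eta/(1-e^{-1/2})\le100j\eta$. ∎

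The last lemma uses the halving idea behind partial identification [23]. A *conjunction of width at most $k$* is the set of words that have prescribed letters in at most $k$ prescribed positions.

**Lemma 4.** *Let $n=2^k$. Every $\pm1$ labeling of at most $n$ distinct words of equal length is a linear combination of indicators of conjunctions of width at most $k$, with coefficients of $\ell_1$ norm at most $3(3n)^k$.*

*Proof.* By linear programming duality, it suffices to prove the following for $j=k$. For every real function $\psi$ on at most $2^j\le n$ words, some conjunction $C$ of width at most $j$ has

$$\Big|\sum_{a\in C}\psi(a)\Big|\ge\tfrac13(3n)^{-j}\|\psi\|_1 .$$

We use induction on $j$; the case $j=0$ is trivial. Let the word $z$ consist of a most frequent letter in each position.

Suppose that some $a\ne z$ has $|\psi(a)|\ge\|\psi\|_1/(3n)$. Choose a position $i$ with $a_i\ne z_i$. At most half of the words have the letter $a_i$ there, and we apply the induction hypothesis to those words.

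Otherwise, the words other than $z$ carry at most a third of $\|\psi\|_1$, and the empty conjunction works. ∎

### A.1 Proof of Theorem 1

**Part (a).** Write $J_x(w)$ for the objective in (1). It is continuous and 1-strongly concave, so it has a unique maximizer.

Let $w'$ be the projection of $w$ onto $F_\epsilon(x)$. For every $h\in F_\epsilon(x)$,

$$\langle w'-w,h\rangle\ge\langle w'-w,w'\rangle=\tfrac12\big(\|w'\|^2-\|w\|^2+\|w'-w\|^2\big).$$

Hence $J_x(w')\ge J_x(w)+\frac12\|w'-w\|^2$, which shows that $G(x)\in F_\epsilon(x)$. In particular $\|G(x)\|\le1$.

For $\|w\|\le1$, the infimum in (1) may be taken over all of $\mathcal X$. Indeed, a point outside the ball gives a value above 1, while $z=x$ gives at most 1. Thus $|J_x(w)-J_{x'}(w)|\le2\rho(x,x')/\epsilon$ on the unit ball. With $w=G(x)$ and $\tilde w=G(x')$, strong concavity gives

$$\|w-\tilde w\|^2\le J_x(w)-J_x(\tilde w)+J_{x'}(\tilde w)-J_{x'}(w)\le4\rho(x,x')/\epsilon .$$

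**Part (b).** *Reduction to a Markov chain.* The sets $F_\epsilon(x)$ are weakly compact, and each required inequality is a weakly closed condition. Restricting $g$ to a subset only shrinks the hulls. By Tychonoff's theorem we may therefore assume that $\mathcal X$ is finite.

The smoothings then form a compact convex set in finite dimension. By the minimax theorem, it suffices to show that every symmetric probability measure $\mu$ on $\mathcal X^2$ satisfies

$$\min_G\mathcal E(G)\le16(8S/\epsilon)^qD,\tag{5}$$

where $\mathcal E(G)=\mathbb E_\mu\|G(x)-G(x')\|^2$ and $D=\mathbb E_\mu\|x-x'\|^q$.

Let $\nu$ be the marginal of $\mu$. Outside its support we set $G=g$. On the support, define the transition matrix

$$P(x,x')=\tfrac12\mathbf 1\{x=x'\}+\frac{\mu(x,x')}{2\nu(x)} .$$

It is self-adjoint on $L^2(\nu;H)$ with spectrum in $[0,1]$. Therefore

$$\mathcal E(G)=4\langle G,(I-P)G\rangle_\nu\le4\langle G,(I-P^4)G\rangle_\nu=4\big(\|G\|_\nu^2-\|P^2G\|_\nu^2\big).\tag{6}$$

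*The anchor.* Let $X_0,\dots,X_{2N}$ be the stationary chain with transition matrix $P$, and put $Z_j=X_{2j}$. Set $Y_N=Z_N$. For $j=N-1,\dots,0$, set $Y_j=Y_{j+1}$ if $\|Z_j-Y_{j+1}\|\le\epsilon$. Otherwise set $Y_j=Z_j$ and call $j$ a *reset*. Since $\|Y_j-Z_j\|\le\epsilon$ always holds, each map

$$G_j(x)=\mathbb E[g(Y_j)\mid Z_j=x]$$

is a smoothing.

The anchor $Y_{j+1}$ depends only on $Z_{j+1},\dots,Z_N$. The Markov property thus gives $\mathbb E[g(Y_{j+1})\mid Z_j=x]=P^2G_{j+1}(x)$, and so

$$\|G_j(x)-P^2G_{j+1}(x)\|\le2\,\mathbb P(j\text{ is a reset}\mid Z_j=x).$$

Both vectors have norm at most 1. Hence

$$\|G_j\|_\nu^2-\|P^2G_{j+1}\|_\nu^2\le4\,\mathbb P(j\text{ is a reset}).$$

The number of resets is at most the quantity $R$ of Lemma 1, and $\mathbb E\|X_1-X_0\|^q=D/2$. Summing over $j$ yields

$$\sum_{j=1}^N\big(\|G_j\|_\nu^2-\|P^2G_j\|_\nu^2\big)\le1+4\,\mathbb ER\le1+4N(8S/\epsilon)^qD .$$

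By (6), $\min_G\mathcal E(G)\le4/N+16(8S/\epsilon)^qD$. Letting $N\to\infty$ proves (5). ∎

### A.2 Proof of Theorem 2

*The points.* Let $m\ge1$, let $k\ge2$ be even, and write $d_H$ for the Hamming distance on $[k]^m$. We choose distinct points $x_a\in\ell_p^d$, for $a\in[k]^m$, such that

$$\|x_a-x_b\|\le h\ \text{ if }d_H(a,b)=1,\qquad\|x_a-x_b\|>2\epsilon\ \text{ if }d_H(a,b)\ge m/4 .\tag{7}$$

- For $p\le2$ and $d\ge km$, take $h=9\epsilon m^{-1/p}$. Use one-hot encodings, scaled so that $\|x_a-x_b\|=h\,d_H(a,b)^{1/p}$.
- For $p>2$, $m\le p$ and $d\ge2^{km}$, take $h=33\epsilon/m$. Let $x_a=\frac h2\sum_js_{j,a_j}$, viewed as a function of $s$ in $L_p$ of the uniform measure on $\{\pm1\}^{m\times k}$. The difference $x_a-x_b$ is bounded by $h\,d_H(a,b)$ and attains this value with probability at least $4^{-m}$. Its norm therefore lies between $h\,d_H(a,b)/4$ and $h\,d_H(a,b)$.

*The representation and the tasks.* Let $a(x)$ index a point $x_a$ nearest to $x$, with ties broken in a fixed order. Let $g(x)$ be the one-hot encoding of $a(x)$ divided by $\sqrt m$. A task consists of $k$ words $a^1,\dots,a^k$ that differ pairwise in every position, with any balanced labels.

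The head $w=k^{-1/2}\sum_iy_i\,g(x_{a^i})$ has norm 1. If $\|x-x_{a^i}\|\le\epsilon$, then $\|x_{a(x)}-x_{a^i}\|\le2\epsilon$. By (7), $a(x)$ then agrees with $a^i$ in more than $3m/4$ positions, and with all the other words together in fewer than $m/4$. Thus $\gamma(g,T,\epsilon)\ge1/(2\sqrt k)$.

*The lower bound.* Suppose that $G$ has clean margin at least $\beta$ on all these tasks, and write $G_a=G(x_a)$. Pair the words of a task, and give the $i$-th pair the labels $\sigma_i,-\sigma_i$. Adding the margin inequalities cancels the bias and gives

$$k\beta\le\Big\|\sum_{i\le k/2}\sigma_i\big(G_{a^{2i-1}}-G_{a^{2i}}\big)\Big\| .$$

Square this and average over the signs and the tasks. We obtain $\mathbb E\|G_a-G_b\|^2\ge2k\beta^2$ for a uniformly random pair $a,b$ that differs in every position.

Such a pair is a uniformly random diagonal of the cube $\prod_j\{a_j,b_j\}$. Enflo's inequality [24] states that, for a Hilbert-valued map on an $m$-cube, the mean squared diagonal is at most $m$ times the mean squared edge. So $G$ changes by at least $\beta\sqrt{2k/m}$ along some edge.

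If $h\ge t\epsilon$, we can cut that edge into at most $2h/(t\epsilon)$ segments of length at most $t\epsilon$. This gives

$$\mathrm{AS}(G,t\epsilon)\ge\beta\sqrt{2k}\cdot\begin{cases}t\,m^{1/p-1/2}/18,&p\le2,\ m\le t^{-p},\\ t\sqrt m/66,&p>2,\ m\le\min\{p,1/t\}.\end{cases}$$

For (b), let $k$ be the largest even integer not exceeding $1/(4\gamma^2)$. Take $m=\lfloor t^{-p}\rfloor$ if $p\le2$, and $m=\lfloor\min\{p,1/t\}\rfloor$ otherwise.

For (a), take $k=2$. Every $\epsilon$-smoothing then has clean margin at least $1/(2\sqrt2)$. If $d\ge4$, take $m=\lfloor\min\{t^{-p},d/2\}\rfloor$ for $p\le2$, and $m=\lfloor\min\{p,1/t,\frac12\log_2d\}\rfloor$ for $p>2$. If $d<4$, then $\omega_{p,d}(t)\le2t$, and we use $m=1$ with any two points at distance $h=9\epsilon$. ∎

### A.3 Proof of Theorem 3

**Part (a).** Let $\phi$ be insensitive at radius $\epsilon$ with parameter $s$, and define $\tau$ by $e^{3\tau}=2n$. Composing $\phi$ with the Gaussian feature map gives a representation $g$ with

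$$\langle g(x),g(x')\rangle=\exp\big(-\tau\|\phi(x)-\phi(x')\|^2/s^2\big).$$

Given a separated task with at most $n$ points, put $w=\frac1n\sum_jy_jg(x_j)$, so that $\|w\|\le1$.

If $x\in B(x_i,\epsilon)$, then $\phi(x)$ is within $s$ of $\phi(x_i)$. It is at least $2s$ from every $\phi(x_j)$ with $y_j\ne y_i$. Points with the same label contribute nonnegatively, so

$$y_i\langle w,g(x)\rangle\ge\frac{e^{-\tau}-ne^{-4\tau}}{n}=(2n)^{-4/3}.$$

**Part (b).** Suppose that $g$ has margin at least $\gamma>0$ at radius $\epsilon$ on all separated two-point tasks. Let $G$ be the smoothing (1). It inherits these margins at the clean points, so $\|G(x)-G(x')\|\ge2\gamma$ whenever $\rho(x,x')\ge1$. Theorem 1(a) gives $\mathrm{AS}(G,\gamma^2\epsilon/9)\le2\gamma/3$. Therefore $\epsilon^*\ge\gamma^2\epsilon/9$. ∎

### A.4 Proof of Theorem 4

We may assume $\alpha<1$, since otherwise (2) holds for any task. Put $\eta=1.1\,\epsilon^*$, which exceeds $\epsilon^*$ because $\epsilon^*>0$ by Proposition 1. Then $k^2\eta\le\epsilon/100\le1/100$. Let $u,v$ be as in Lemma 2, and write

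$$\kappa(\xi)=\mathbb E(1-\cos\langle\xi,u\rangle)\in[0,2].$$

*The task.* Let $v_1,\dots,v_k$ be independent copies of $v$. Put $r=2k^2+1$, and let $z$ be independent and uniform in $B(0,2dr)$. For $a\in\{0,1\}^k$, define

$$x_a=z+2k\sum_ja_jv_j,\qquad y_a=(-1)^{a_1+\dots+a_k}.$$

Let $\mathcal A$ be the event that every $v_j$ has distance at least $1/(2k)$ from the span of its predecessors. By Lemma 3,

$$\mathbb P(\mathcal A)\ge1-100\eta\sum_{j<k}j\ge\tfrac12 .$$

On $\mathcal A$, the points $x_a$ are pairwise at distance at least 1, as one sees from the last index at which two words differ. Our task $T$ is this one, conditioned on $\mathcal A$.

*The attack.* Let $M=\lfloor\epsilon/(2k\eta)\rfloor\ge\epsilon/(4k\eta)$, and put

$$\delta=2k\sum_{i=1}^Ms_iu_i .$$

Here the $u_i$ are copies of $u$, the $s_i$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and all are independent. Then $\|\delta\|\le\epsilon$.

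*The class means.* Fix $g$, and replace it by zero outside $B(0,(2d+1)r)$. This changes none of the values $g(x_a+\delta)$ when $z\in B(0,2dr)$. For fixed $v_1,\dots,v_k$, the function

$$\Delta(z)=2^{-k}\sum_ay_a\,\mathbb E_\delta\,g(x_a+\delta),\qquad z\in\mathbb R^d,$$

is the convolution of $g\in L^2(\mathbb R^d;H)$ with a finite signed measure. At the frequency $\xi/(2k)$, the Fourier transform of that measure has squared modulus

$$\Big(1-\frac{\kappa(\xi)}2\Big)^{2M}\prod_{j=1}^k\frac{1-\cos\langle\xi,v_j\rangle}{2}.$$

By independence and (4), its unconditional expectation is at most

$$e^{-M\kappa(\xi)}\big(18\kappa(\xi)\big)^k\le\Big(\frac{18k}{eM}\Big)^k\le\Big(\frac{27k^2\eta}{\epsilon}\Big)^k,$$

uniformly in $\xi$. Plancherel's theorem and $\|g\|\le1$ now give

$$\mathbb E_{v_1,\dots,v_k,z}\|\Delta(z)\|^2\le\Big(\frac{27k^2\eta}{\epsilon}\Big)^k\,\frac{\operatorname{vol}B(0,(2d+1)r)}{\operatorname{vol}B(0,2dr)}\le2\Big(\frac{27k^2\eta}{\epsilon}\Big)^k .$$

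Conditioning on $\mathcal A$ costs at most another factor of 2. Thus

$$\mathbb E_T\|\Delta\|^2\le(108k^2\eta/\epsilon)^k\le\alpha^2,$$

which proves (2).

*Consequences.* The labels are balanced, so the average of $y_a(\langle w,g(x_a+\delta)\rangle+b)$ over $a$ and $\delta$ equals $\langle w,\Delta\rangle$. Hence $\gamma(g,T,\epsilon)\le\|\Delta\|$, and for every $g$ some task has margin at most $\alpha$.

Finally, $\ln(1+e^{-s})\ge\ln2-s/2$ for all $s$. The adversarial logistic loss of any head with $\|w\|\le\Lambda$ is therefore at least $\ln2-\Lambda\|\Delta\|/2$. Taking expectations completes the proof. ∎

### A.5 Proof of Proposition 1

*Lower bounds.* For $1\le p\le2$, the kernel $\exp(-\|x-x'\|_p^p)$ is positive definite [25]. Its squared feature distance is at most $2/15$ at distances up to $1/15$. At distances of at least 1, it is at least $2(1-1/e)>9\cdot2/15$. So $\epsilon^*\ge1/15$.

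For $p>2$, use the $\ell_2$ kernel together with $\|x\|_p\le\|x\|_2\le d^{1/2-1/p}\|x\|_p$. For a general norm, compose an embedding into $\ell_1$ with the $\ell_1$ kernel.

*Upper bound for $\ell_p$.* Clearly $\epsilon^*\le1$. Let $L=\lfloor\sqrt d\rfloor$, and suppose that $\phi$ is insensitive at radius $d^{1/p}/L$ with parameter $s$. Let $u$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. With $\sigma=\sum_j(1-\cos\theta_j)$,

$$\frac1d\sum_j(1-\cos L\theta_j)\le\min\{2,\sigma\}\le4(1-e^{-\sigma/2})\le4\,\mathbb E(1-\cos\langle\theta,u\rangle).$$

By Parseval's identity, every finitely supported $f:\mathbb Z^d\to H$ therefore satisfies

$$\frac1d\sum_j\sum_a\|f(a+Le_j)-f(a)\|^2\le4\,\mathbb E\sum_a\|f(a+u)-f(a)\|^2 .$$

Apply this to $f(a)=\phi(a/L)$ truncated to a box, divide by the size of the box, and let the box grow. The boundary terms vanish and we get $9s^2\le4s^2$, a contradiction. So $\epsilon^*\le d^{1/p}/L\le2d^{1/p-1/2}$.

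*Upper bound for general norms.* We use [15, Thm. 1.3]: if a $d$-dimensional norm has a randomized $b$-bit sketch that distinguishes distance at most $r$ from distance above $Dr$, then $c_1=O(bD\log d)$. Hilbert space has a constant-size sketch for $D=2$; see [15]. Composing it with a representation that is insensitive at radius $\epsilon$ gives a constant-size sketch of the norm with $D=1/\epsilon$. ∎

### A.6 Proof of Proposition 2

By restriction, it suffices to prove the upper bound on $[0,1]^d$ and the lower bound on $\mathbb R^d$.

*Upper bound.* Map $\mathbb Z_{2L}$ into $[0,1]$ by $a\mapsto\operatorname{dist}(a,2L\mathbb Z)/L$. Let $f$ be the pullback of $g$ to $\mathbb Z_{2L}^d$ under this map.

Choose a uniformly random set $S$ of $k$ coordinates, and uniformly random values $z_j$ for $j\notin S$. Let the coordinates in $S$ range over $\{0,L\}^k$, with parity labels. The image in the cube is a separated task. Perturb the coordinates outside $S$ by the noise $u$ of Appx. A.5, which is an attack of radius $1/L$.

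In terms of the Fourier coefficients of $f$, the signed mean feature is

$$\Delta=\sum_{l:\ l_j\text{ odd for }j\in S}\hat f(l)\prod_{j\notin S}e^{i\pi l_jz_j/L}\cos^2\frac{\pi l_j}{2L}.$$

Put $\lambda=\cos^2(\pi/2L)\le1-L^{-2}$, and let $|l|$ be the size of the support of $l$. Apply Parseval's identity in $z$, and the Cauchy–Schwarz inequality over the $L^k$ choices of $l$ on $S$. This gives

$$\mathbb E_z\|\Delta\|^2\le L^k\sum_{\operatorname{supp}l\supseteq S}\lambda^{|l|-k}\|\hat f(l)\|^2 .$$

The binomial theorem gives $\binom mk\lambda^{m-k}\le(1-\lambda)^{-k}\le L^{2k}$. Averaging over $S$ therefore yields

$$\mathbb E\|\Delta\|^2\le L^{3k}\Big/\binom dk\le(kL^3/d)^k .$$

As in Appx. A.4, the margin of the task is at most $\|\Delta\|$.

*Lower bound.* Call a closed interval *admissible* if its endpoints lie in $\frac1L\mathbb Z$ and its length is below 1. Use one feature for each way of requiring at most $k$ coordinates to lie in given admissible intervals. At any input, at most $(1+dL^2)^k$ of these indicators are nonzero. Dividing by $(1+dL^2)^{k/2}$ gives a representation.

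Given a separated task with at most $n$ points, enclose each interval $[x_{ij}-1/L,\ x_{ij}+1/L]$ in a grid interval of length $3/L$. In each coordinate, the connected components of the union of these intervals have length at most $3n/L<1$. They are therefore admissible.

Assign to $x_i$ the word of components that contain its coordinates. This word is constant on $B(x_i,1/L)$, and points with opposite labels receive different words. Lemma 4 gives a combination of the indicators that equals $y_i$ on each ball and has coefficients of $\ell_1$ norm, hence Euclidean norm, at most $3(3n)^k$. Normalizing this head gives the stated margin. ∎
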